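\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Lazy coordinate methods for nonseparable problems\\ with a rectangular matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $\psi(x)+g(Ax)$, where $A$ is a dense matrix and the convex functions $\psi$ and $g$ may both be nonsmooth and nonseparable. Accelerated gradient methods need $K$ passes over $A$, where $K\sim\epsilon^{-1/2}$ for least squares and $K\sim\epsilon^{-1}$ for Nesterov's smoothing. In the worst case, the coordinate methods of Chorobura and Necoara do no better. We show that, up to logarithmic factors, the work of $K^{2/3}+(d/N)^{1/4}K$ passes suffices, where $d\le N$ are the two dimensions of $A$. In addition, the method makes at most $\tO(K^{4/3})$ proximal steps and vector operations. Thus coordinate access gives a polynomial speedup for tall and for wide matrices, without separability and without decay of the spectrum. The main idea is to round the long vector to a randomly shifted grid. This acts as a smoothing of the objective, and it lets most coordinates stay unchanged from one iteration to the next. The speedup carries over to objectives satisfying a growth condition.
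\end{abstract}

\noindent\textbf{Keywords:} Convex optimization, nonseparable objective, randomized smoothing, coordinate updates, growth condition, arithmetic complexity.

\section{Introduction}
We are interested in the cost of solving
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\R^n}F(x):=f(x)+\psi(x)+g(Ax).
\end{equation}
Here $A\in\R^{m\times n}$ is a given nonzero matrix, and $\psi,g$ are proper closed convex functions with available proximal mappings. Neither is assumed separable. The optional term $f$ is convex with $L_f$-Lipschitz gradient, and we take $f=0$, $L_f=0$ when $m<n$. We write
\[
d=\min\{m,n\},\qquad N=\max\{m,n\},
\]
and we call $mn$ arithmetic operations a \emph{pass}. Suppose that $g$ is replaced by an approximation with $\gamma^{-1}$-Lipschitz gradient, and that a solution lies within distance $R$ of the starting point. Then accelerated gradient methods \cite{BT09,Nes05} reach accuracy $\epsilon$ in $\cO(K)$ passes, where
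\begin{equation}\label{eq:K}
K=1+R\sqrt{L/\epsilon},\qquad L=L_f+\|A\|^2/\gamma .
\end{equation}
We ask whether access to single rows or columns of $A$ can reduce this cost when nothing in \eqref{eq:prob} is separable.

\medskip
\noindent\textit{Previous work.} Chorobura and Necoara \cite{CN24}, following \cite{AB22,NS17}, apply accelerated coordinate descent to a smooth approximation of $F$. Their main result \cite[Theorem 6]{CN24} covers two cases of \eqref{eq:prob}.

The first is $\frac12\|Ax-b\|^2+\psi(x)$, treated with the Forward-Backward or the Douglas-Rachford envelope. For $m\le n/2$ the guarantee is of order $nK$ iterations, each with one proximal step and $\cO(n)$ further operations. The second is Nesterov's smoothing of $g$, with $\psi=0$. For $f=0$ and the Euclidean prox-function, the guarantee is of order $K\sum_i\|Ae_i\|/\|A\|$ iterations of cost $\cO(m)$. This amounts to $K$ passes for a tall well-conditioned matrix. Restarted versions under a $q$-growth condition are given in \cite[Corollary 2]{CN24}.

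The other general methods we know of meet the same barrier. Deterministic methods that use $A$ only through matrix-vector products need order $K$ products when $d\gtrsim K$ \cite{Nem92,OX21}. Variance reduction for saddle point problems \cite{BB16,CJST19} takes $\tO(1+K\|A\|_F/(\sqrt d\,\|A\|))$ passes, which is $\tO(K)$ when the singular values of $A$ are comparable. Variance reduced coordinate descent \cite{HKR20} allows any proximable $\psi$, but its worst-case bound is of order $nK$ partial derivatives. Cutting plane methods \cite{LSW15} take $\tO(d)$ passes.

A rectangular shape is known to help under additional structure. Examples are a separable function of the long variable \cite{NS17,ZX17}, linear regression \cite{DS25} and linear programming \cite{BLSS20}. The work closest to ours in spirit is that of Carmon, Jambulapati, Jin and Sidford \cite{CJJS24}. They treat $g(y)=\max_i y_i$ by combining an accelerated proximal method with a data structure that maintains $Ax$ in the $\ell_\infty$ norm. Their method relies on the form of the softmax function.

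\medskip
\noindent\textit{Contributions.} We obtain a speedup for arbitrary $\psi$ and $g$. Our results are the following.

(i) We introduce a smoothing by random rounding and a lazy coordinate scheme for it. Along any adaptively chosen path with short steps, the scheme returns about $\sqrt{N/d}$ accurate gradients of the smooth approximation for the matrix work of $\tO(1)$ passes (Theorem \ref{th:oracle}).

(ii) Our main result is Theorem \ref{th:main}. If a proximal step or a gradient of the simple terms costs $\tO(N)$ operations, it solves \eqref{eq:prob} with high probability in
\begin{equation}\label{eq:main}
\tO\big(K^{2/3}+\beta K\big)\ \text{ passes},\qquad \beta=(d/N)^{1/4}+d^{-1/2}.
\end{equation}
All arithmetic is counted, and no factorization of $A$ is needed. The term $d^{-1/2}$ only matters when $d<K^{2/3}$.

(iii) We prove the corresponding bounds under a $q$-growth condition, for every $q\ge1$ (Theorem \ref{th:growth}).

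\medskip
\noindent Table \ref{tab} compares the rates. For instance, let $d=K$ and $N=K^{7/3}$, and let all singular values of $A$ be equal. Then the general bounds quoted above give at best $K$ passes, while \eqref{eq:main} gives $\tO(K^{2/3})$. To our knowledge, no polynomial improvement on $\min\{K,d\}$ passes was known for problem \eqref{eq:prob} in this generality.

The result has limits. We gain nothing for square matrices. When the function of the long variable is separable, or the spectrum decays quickly, the earlier coordinate and variance reduced bounds can be smaller than ours.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Property & \cite{CN24} & Full gradient & This paper & Result\\ \hline
\multicolumn{5}{|c|}{Least squares with any proximable $\psi$, $m\le n/2$}\\ \hline
Convex & $\frac nm\epsilon^{-1/2}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/3}+\beta\epsilon^{-1/2}$ & Thm \ref{th:main}\\ \hline
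$2$-growth, constant $\kappa$ & $\frac nm\kappa^{-1/2}$ & $\kappa^{-1/2}$ & $\kappa^{-1/3}+\beta\kappa^{-1/2}$ & Thm \ref{th:growth}\\ \hline
\multicolumn{5}{|c|}{Euclidean Nesterov smoothing, $m\ge n$, $A$ well conditioned}\\ \hline
Convex & $\epsilon^{-1}$ & $\epsilon^{-1}$ & $\epsilon^{-2/3}+\beta\epsilon^{-1}$ & Thm \ref{th:main}\\ \hline
$q$-growth, $q\in[1,2]$ & $\epsilon^{-1/2}$ & $\epsilon^{-\frac{q-1}{q}}$ & $\epsilon^{-\frac{2(q-1)}{3q}}+\beta\epsilon^{-\frac{q-1}{q}}$ & Thm \ref{th:growth}\\ \hline
\end{tabular}
\caption{Number of passes, omitting logarithms and the remaining problem constants.}
\label{tab}
\end{table}

\noindent Several of our tools are borrowed. Rounding to a shifted grid is dithered quantization \cite{GS93}, which Kalai and Vempala \cite{KV05} used to make an online algorithm lazy. Smoothing by uniform noise is studied in \cite{DBW12}. Finding large coordinate changes with sketches over dyadic time windows comes from interior point methods \cite{BLSS20,DLY21}. Gradient estimators organized in a binary tree appear in \cite{AFKT21}. Our outer loop is a stochastic variant of the method of Monteiro and Svaiter \cite{MS13}, and the exponent $2/3$ arises as in ball acceleration \cite{Ball20,Resque23}.

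What is new is the observation that the rounded vector gives the gradient of one fixed convex function, simultaneously at all points the method may query. This holds for an arbitrary smooth convex function of the long variable, and it is what allows the tools above to be combined.

\medskip
\noindent\textit{Content.} Section \ref{sec:pre} fixes the notation. Section \ref{sec:smooth} describes the smooth approximations, and Section \ref{sec:lazy} the lazy coordinate updates. Section \ref{sec:acc} derives the complexity bounds in the strongly convex, convex and $q$-growth cases.

\subsection{Preliminaries}\label{sec:pre}
Vector norms are Euclidean, and $\|A\|$ is the operator norm or any known upper bound on it. The solution set $X^*$ of \eqref{eq:prob} is assumed nonempty. We write $\prox_{t\psi}(z)=\arg\min_x\{\psi(x)+\|x-z\|^2/(2t)\}$. An operation is a real arithmetic operation, a square root, a comparison, a rounding to an integer, or the drawing of a uniform or Gaussian number. The letter $C$ denotes universal constants that may change from line to line.

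We use the following standard facts. For the first three see \cite{BLM13}.
\begin{itemize}
\item[F.1] If $Z$ is a standard Gaussian vector and $\zeta$ is $M$-Lipschitz, then $\operatorname{Var}\zeta(Z)\le M^2$ and $\Prob[\zeta(Z)-\E\zeta(Z)\ge t]\le e^{-t^2/(2M^2)}$.
\item[F.2] If $\omega_i\sim\mathcal N(0,I_r/r)$ are independent and $z$ is fixed, then $\frac12\|z\|^2\le\|\sum_i z_i\omega_i\|^2\le2\|z\|^2$ with probability at least $1-2e^{-r/16}$.
\item[F.3] The average of $s$ independent copies of a random vector of norm at most $Y$ is within $(1+t)Y/\sqrt s$ of its mean with probability at least $1-e^{-t^2/2}$. This follows from the bounded differences inequality.
\item[F.4] Consider a convex function with $L$-Lipschitz gradient plus a proper closed convex function, with a minimizer $\hat x$. One proximal gradient step from $x$, with stepsize $1/L$, gives a point whose optimality gap is at most $\frac L2\|x-\hat x\|^2$ \cite[Theorem 3.1]{BT09}.
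\end{itemize}

\begin{lemma}\label{lem:cube}
Let $\xi$ be uniform on $[-\sigma/2,\sigma/2]^N$ and let $V:\R^N\to\R^d$ be $1$-Lipschitz. Then
\[
\E\|V(\xi)-\E V(\xi)\|^2\le d\sigma^2/6,\qquad
\Prob\big[\|V(\xi)-\E V(\xi)\|\ge2t\big]\le5^de^{-\pi t^2/\sigma^2}\quad\forall t>0.
\]
\end{lemma}
\begin{proof}
The proof is given in the appendix.
\end{proof}

\section{Smooth approximations}\label{sec:smooth}
We smooth twice. The first smoothing is classical and makes $g$ differentiable. The second one makes gradients cheap. For the first we need the following.

\begin{assumption}\label{ass:1}
For the target accuracy $\epsilon$ we are given $\gamma>0$ and a convex function $g_\gamma$ such that:
\begin{itemize}
\item[A.1] $g_\gamma\le g\le g_\gamma+\epsilon/4$.
\item[A.2] $\nabla g_\gamma$ is $\gamma^{-1}$-Lipschitz.
\item[A.3] We can evaluate $\nabla f$, $\nabla g_\gamma$, $\prox_{tg_\gamma}$ and $\prox_{t\psi}$ for all $t>0$. Each evaluation is an \emph{oracle call}.
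\end{itemize}
\end{assumption}

\subsection{Least squares}
For $g(y)=\frac12\|y-b\|^2$ we take $g_\gamma=g$ and $\gamma=1$, whatever $\epsilon$ is. This is the problem handled in \cite{CN24} by the Forward-Backward and Douglas-Rachford envelopes. That paper lists nonseparable functions $\psi$ whose proximal mapping costs $\cO(n)$ operations. They include the one-dimensional total variation and the indicator of an $\ell_1$ ball.

\subsection{Nesterov's smoothing}
Let $g(y)=\max_{u\in Q}\{\langle y,u\rangle-\phi(u)\}$, with $Q$ compact and convex and $\phi$ convex and continuous. Suppose that $\frac12\|u-\bar u\|^2\le D$ on $Q$, and set
\[
g_\gamma(y)=\max_{u\in Q}\Big\{\langle y,u\rangle-\phi(u)-\frac\gamma2\|u-\bar u\|^2\Big\},\qquad\gamma=\frac{\epsilon}{4D}.
\]
Then A.1 and A.2 hold \cite{Nes05}. Both $\nabla g_\gamma$ and $\prox_{tg_\gamma}$ reduce to one proximal step for the restriction of $\phi$ to $Q$. For $f=0$ we get $K=1+2\sqrt D\,\|A\|R/\epsilon$.

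\subsection{Smoothing by random rounding}
In Section \ref{sec:convex} we reduce \eqref{eq:prob}, or its dual when $m<n$, to a normalized problem in the short variable:
\begin{equation}\label{eq:core}
\Phi^*=\min_{u\in\R^d}\Phi(u):=f_0(u)+\varphi(u)+h(Bu).
\end{equation}

\begin{assumption}\label{ass:2}
The matrix $B\in\R^{N\times d}$, with rows $b_1^T,\dots,b_N^T$, satisfies $\|B\|\le1$. The functions $f_0$ and $h$ are convex with $\frac12$-Lipschitz gradients. The function $\varphi$ is proper, closed and $K^{-2}$-strongly convex for some $K\ge1$. An oracle call evaluates $\nabla f_0$, $\nabla h$ or $\prox_{t\varphi}$.
\end{assumption}

For $\sigma>0$, let $\xi$ be uniform on $[-\sigma/2,\sigma/2]^N$ and define
\[
h_\sigma(u)=\E\,h(Bu+\xi),\qquad f_\sigma=f_0+h_\sigma,\qquad\Phi_\sigma=f_\sigma+\varphi .
\]
The function $f_\sigma$ is convex with $1$-Lipschitz gradient. Since $\E\xi=0$ and $\E\|\xi\|^2=N\sigma^2/12$, convexity and smoothness of $h$ give
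\begin{equation}\label{eq:bias}
\Phi\le\Phi_\sigma\le\Phi+N\sigma^2/24 .
\end{equation}

The noise $\xi$ can be produced by rounding. Draw $\vartheta_1,\dots,\vartheta_N$ independently and uniformly from $[0,1)$. The points of $\sigma(\mathbb Z+\vartheta_i)$ cut the real line into cells. Let $y_i(u)$ be the midpoint of the cell containing $b_i^Tu$, and define the \emph{margin}
\[
\tau_i(u)=\dist\big(b_i^Tu,\ \sigma(\mathbb Z+\vartheta_i)\big).
\]
For fixed $u$, the vector $y(u)-Bu$ has the law of $\xi$, and the margins are independent and uniform on $[0,\sigma/2]$. Moreover,
\begin{equation}\label{eq:same}
|b_i^T(u'-u)|<\tau_i(u)\quad\Longrightarrow\quad y_i(u')=y_i(u).
\end{equation}
Our iterates will depend on $\vartheta$, so we need estimates that hold at many points at once. For a parameter $a\ge1$, put
\[
\Sigma(u,\Delta)=\sum_{i=1}^N\min\Big\{1,\ \frac{a^2(b_i^T\Delta)^2}{\tau_i(u)^2}\Big\}.
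\]

\begin{lemma}\label{lem:unif}
Let Assumption \ref{ass:2} hold, let $\delta\in(0,1/2)$ and $\Lambda=\ln(2N/\delta)$. Fix a set $\mathcal G\subset\R^d$ of at most $(3N)^d$ points. With probability at least $1-\delta/2$, for all $u,u',u''\in\mathcal G$ the margins $\tau_i(u)$ are positive and
\begin{align}
\|B^T\nabla h(y(u))-\nabla h_\sigma(u)\|&\le C\sigma\sqrt{d\Lambda},\label{eq:u1}\\
\Sigma(u,u'-u'')&\le8a\sqrt N\,\|u'-u''\|/\sigma+Cd\Lambda.\label{eq:u2}
\end{align}
\end{lemma}
\begin{proof}
The margins are positive almost surely, because $\mathcal G$ is finite. For fixed $u$, the map $\xi\mapsto B^T\nabla h(Bu+\xi)$ is $1$-Lipschitz and has mean $\nabla h_\sigma(u)$. Lemma \ref{lem:cube} and a union bound over $\mathcal G$ give \eqref{eq:u1} with probability at least $1-\delta/4$.

Now fix $u$ and $\Delta=u'-u''$. The terms of $\Sigma=\Sigma(u,\Delta)$ are independent and lie in $[0,1]$. The $i$th term has mean at most
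\[
\frac2\sigma\int_0^\infty\min\{1,a^2(b_i^T\Delta)^2/t^2\}\,dt=\frac{4a|b_i^T\Delta|}{\sigma}.
\]
Hence $\E\Sigma\le4a\sqrt N\|\Delta\|/\sigma$. From $e^x\le1+2x$ on $[0,1]$ we get $\E e^{\Sigma}\le e^{2\E\Sigma}$, and so $\Prob[\Sigma\ge2\E\Sigma+t]\le e^{-t}$. A union bound over at most $(3N)^{3d}$ triples gives \eqref{eq:u2} with probability at least $1-\delta/4$.
\end{proof}

The rounding error $y(u)-Bu$ has norm about $\sigma\sqrt N$, while the gradient error in \eqref{eq:u1} is only about $\sigma\sqrt d$. Our speedup comes from this gap.

\section{Lazy coordinate updates}\label{sec:lazy}
Fix a step length $\ell>0$ and an integer $H=2^J$ with $J\ge1$, and set
\begin{equation}\label{eq:sigma}
\sigma=H\ell/\sqrt N .
\end{equation}
An \emph{epoch} is a sequence of at most $H$ queries $p_0,p_1,\dots\in\R^d$ with $\|p_k-p_{k-1}\|\le\ell$. Each query may depend on the earlier answers. Let $u_k$ be a point of the lattice $p_0+\frac{\ell}{\sqrt{Nd}}\mathbb Z^d$ nearest to $p_k$, so that $\|u_k-p_k\|\le\ell/(2\sqrt N)$. When $2^j$ divides $k\ge1$, we write $\Delta_{k,j}=u_k-u_{k-2^j}$. The following algorithm answers the query $p_k$ with an estimate $G_k$ of $\nabla h_\sigma(p_k)$.

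\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1} (one epoch)\\
Given $p_0$, draw a new shift $\vartheta$. Set $y=y(u_0)$, $w_i=\tau_i(u_0)$ for all $i$, $z_0=\nabla h(y)$ and $G_0=B^Tz_0$.\\
For each query $p_k$, $1\le k<H$, do:
\begin{enumerate}
\item Find the set $I_k$ of all $i$ such that $|b_i^T\Delta_{k,j}|\ge w_i/(4J)$ for some $j$ with $2^j\mid k$.
\item For $i\in I_k$ set $y_i=y_i(u_k)$ and $w_i=\tau_i(u_k)$. Then compute $z_k=\nabla h(y)$.
\item Let $2^j$ be the largest power of two dividing $k$. Put $k'=k-2^j$, $\zeta=z_k-z_{k'}$ and $Y=\sum_i\|b_i\|\,|\zeta_i|$.
\item If $Y=0$, set $G_k=G_{k'}$. Otherwise draw $s_k=\lceil\|\zeta\|^2/\sigma^2\rceil$ independent indices with probabilities $\|b_i\||\zeta_i|/Y$. Let $G_k$ be $G_{k'}$ plus the average of $Y\operatorname{sign}(\zeta_i)\,b_i/\|b_i\|$ over these indices.
\end{enumerate}}}
\end{center}

\noindent Step 1 must be carried out without reading all rows. We take a balanced binary tree with leaves $1,\dots,N$ and identify each node with the set $\mathcal I$ of leaves below it. At the start of the epoch we draw $\omega_1,\dots,\omega_N$ as in F.2, with $r=\lceil C\Lambda\rceil$. Node $\mathcal I$ stores the $r\times d$ matrix
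\[
Z_{\mathcal I}=\sum_{i\in\mathcal I}\omega_ib_i^T/w_i .
\]
For each $\Delta=\Delta_{k,j}$ we search from the root. A visited node is \emph{opened} if $\|Z_{\mathcal I}\Delta\|^2\ge1/(32J^2)$, and then its children are visited. At an opened leaf the inequality of Step 1 is tested exactly. When Step 2 changes $w_i$, we update the matrices on the path from leaf $i$ to the root.

\begin{theorem}\label{th:oracle}
There is a universal constant $c_0\in(0,1]$ with the following property. Let Assumption \ref{ass:2} hold, let $\delta\in(0,1/2)$ and $\Lambda=\ln(2N/\delta)$, and suppose that
\begin{equation}\label{eq:H}
2\le H\le c_0\Lambda^{-3/2}\sqrt{N/d}.
\end{equation}
Then, with probability at least $1-\delta$, all answers of an epoch satisfy
\begin{equation}\label{eq:acc}
\|G_k-\nabla h_\sigma(p_k)\|\le\ell/4,
\end{equation}
and the epoch takes at most $C(\Lambda^4Nd+HN)$ operations and $H$ evaluations of $\nabla h$.
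\end{theorem}
\begin{proof}
We first study the \emph{exact run}, in which the sets $I_k$ are found by testing every row. This run does not depend on the vectors $\omega_i$. All $u_k$ belong to the set $\mathcal G$ of lattice points within distance $H\ell$ of $p_0$. This set is fixed before $\vartheta$ is drawn, and $|\mathcal G|\le(2H\sqrt{Nd}+1)^d\le(3N)^d$. We work on the event of Lemma \ref{lem:unif} with $a=12J$. Note that $J\le2\Lambda$.

\smallskip
\emph{The stored vector is correct.} We claim that after query $k$,
\begin{equation}\label{eq:inv}
y=y(u_k)\qquad\text{and}\qquad\tau_i(u_k)\le\tfrac32w_i\quad\forall i .
\end{equation}
Let $k_0\le k$ be the last time at which $y_i$ and $w_i$ were set, so that $w_i=\tau_i(u_{k_0})$. The interval $(k_0,k]$ is a disjoint union of at most $2J$ intervals $(t-2^j,t]$ with $2^j\mid t$. For each of them $i\notin I_t$, and so $|b_i^T\Delta_{t,j}|<w_i/(4J)$. Summing gives $|b_i^T(u_k-u_{k_0})|<w_i/2$. Together with \eqref{eq:same}, this proves \eqref{eq:inv}.

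\smallskip
\emph{Accuracy.} Given the past, the vectors averaged in Step 4 have mean $B^T\zeta$ and norm $Y$. Also $Y\le\|B\|_F\|\zeta\|\le\sqrt d\,\|\zeta\|$, so $Y/\sqrt{s_k}\le\sigma\sqrt d$. By F.3 and a union bound over $k$, with probability at least $1-\delta/4$,
\[
\|G_k-G_{k'}-B^T(z_k-z_{k'})\|\le C\sigma\sqrt{d\Lambda}\qquad\forall k\ge1 .
\]
Passing from $k$ to $k'$ removes one nonzero binary digit, so we reach $0$ in at most $J$ such moves. Hence $\|G_k-B^Tz_k\|\le CJ\sigma\sqrt{d\Lambda}$. We combine this with \eqref{eq:inv}, \eqref{eq:u1} and $\|u_k-p_k\|\le\sigma$ to get
\[
\|G_k-\nabla h_\sigma(p_k)\|\le C\Lambda^{3/2}\sigma\sqrt d=C\Lambda^{3/2}H\sqrt{d/N}\;\ell .
\]
By \eqref{eq:H}, this is at most $\ell/4$ if $c_0$ is small enough.

\smallskip
\emph{A counting estimate.} We have $\|\Delta_{k,j}\|\le2^{j+1}\ell$. By \eqref{eq:u2} and \eqref{eq:sigma}, for every $u\in\mathcal G$,
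\begin{equation}\label{eq:Mj}
\Sigma(u,\Delta_{k,j})\le M_j:=192J\,2^jN/H+Cd\Lambda .
\end{equation}
For each $j<J$, fewer than $H2^{-j}$ indices $1\le k<H$ are divisible by $2^j$. Since $Hd\le N$, it follows that
\begin{equation}\label{eq:sum}
\sum_{(k,j):\,2^j\mid k}M_j\le192J^2N+CHd\Lambda\le C\Lambda^2N .
\end{equation}

\smallskip
\emph{Cost of Steps 1 and 2.} For a pair $(k,j)$ and a node $\mathcal I$, let $E_{\mathcal I}=\sum_{i\in\mathcal I}(b_i^T\Delta_{k,j}/w_i)^2$, with the weights $w_i$ held by the exact run before query $k$. There are at most $4NH$ such sums, and their terms are independent of the $\omega_i$. By F.2, with probability at least $1-\delta/4$, all of them satisfy
\[
\tfrac12E_{\mathcal I}\le\|Z_{\mathcal I}\Delta_{k,j}\|^2\le2E_{\mathcal I}.
\]
If $|b_i^T\Delta_{k,j}|\ge w_i/(4J)$, then every node containing $i$ has $E_{\mathcal I}\ge1/(16J^2)$ and is opened. Thus the search returns exactly $I_k$, and by induction on $k$ the actual run equals the exact run.

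Conversely, an opened node has $E_{\mathcal I}\ge1/(64J^2)$, which implies
\[
\sum_{i\in\mathcal I}\min\{1,(8J\,b_i^T\Delta_{k,j}/w_i)^2\}\ge1 .
\]
By \eqref{eq:inv} we have $8J/w_i\le12J/\tau_i(u_{k-1})$. Nodes of equal depth are disjoint, so at most $\Sigma(u_{k-1},\Delta_{k,j})\le M_j$ nodes are opened at each depth. For the same reason, at most $M_j$ leaves are opened. Visiting a node costs $\cO(rd)$ operations, and updating a leaf and its ancestors costs $\cO(\Lambda rd)$. By \eqref{eq:sum}, the total is $\cO(\Lambda^4Nd)$. This also covers the initialization, which costs $\cO(rNd)$.

\smallskip
\emph{Cost of Steps 3 and 4.} Let $\Delta=u_k-u_{k'}=\Delta_{k,j}$. By \eqref{eq:same}, the vectors $y(u_k)$ and $y(u_{k'})$ differ in at most $\Sigma(u_{k'},\Delta)\le M_j$ coordinates. In coordinate $i$ they differ by at most $|b_i^T\Delta|+\sigma$. Therefore
\[
\|\zeta\|^2\le\|y(u_k)-y(u_{k'})\|^2\le2\|\Delta\|^2+2\sigma^2M_j\le4\sigma^2M_j,
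\]
where we used $\|\Delta\|^2/\sigma^2\le4^{j+1}N/H^2\le M_j$. By \eqref{eq:sum}, $\sum_ks_k\le C\Lambda^2N$. Preparing the probabilities costs $\cO(N)$ operations per query, and each sample costs $\cO(d+\Lambda)$. The three failure probabilities add up to at most $\delta$.
\end{proof}

From now on, an epoch that reaches the operation bound of Theorem \ref{th:oracle} stops computing and answers its remaining queries by $0$. We say that an epoch \emph{fails} if one of its answers violates \eqref{eq:acc}. Given the past, this has probability at most $\delta$.

\section{Accelerated methods}\label{sec:acc}
The cost of Algorithm 1 is proportional to the length of the path that it follows. We therefore use it only inside proximal subproblems, where the path is short. The long extrapolation steps are made between epochs.

\subsection{The proximal subproblem}
Given $c\in\R^d$, let $\varphi_c(u)=\varphi(u)+\|u-c\|^2/(2H)$ and $P=f_\sigma+\varphi_c$. One evaluation of $\prox_{\varphi_c}$ is one proximal step for $\varphi$.

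\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2}\\
Set $p_0=c$ and start a new epoch at $p_0$. For $k\ge0$ do:
\begin{enumerate}
\item Let $g_k$ be $\nabla f_0(p_k)$ plus the answer of Algorithm 1 at $p_k$. Set $p_{k+1}=\prox_{\varphi_c}(p_k-g_k)$ and $\delta_k=\|p_{k+1}-p_k\|$.
\item If $\delta_k\le\ell$, return $u=p_{k+1}$ and $\varphi'=p_k-u-g_k-(u-c)/H$.
\item Otherwise query Algorithm 1 at $\lceil\delta_k/\ell\rceil$ equally spaced points leading from $p_k$ to $p_{k+1}$. Start a new epoch whenever the current one has had $H$ queries.
\end{enumerate}}}
\end{center}

\noindent The length estimate in the next proof is in the style of those derived from the Kurdyka-{\L}ojasiewicz inequality \cite{BNPS17}.

\begin{lemma}\label{lem:inner}
Let Assumption \ref{ass:2} hold, and suppose that all answers satisfy \eqref{eq:acc}. Then Algorithm 2 terminates, $\varphi'\in\partial\varphi(u)$, and
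\begin{equation}\label{eq:res}
\|\nabla f_\sigma(u)+\varphi'+(u-c)/H\|\le5\ell/4 .
\end{equation}
The number of epochs is at most $C\big(1+\|u-c\|^2/(H\ell)^2\big)\ln(2H)$.
\end{lemma}
\begin{proof}
The optimality condition in Step 1 gives $\varphi'\in\partial\varphi(u)$ and
\[
e_{k+1}:=\nabla f_\sigma(p_{k+1})+p_k-p_{k+1}-g_k\in\partial P(p_{k+1}).
\]
The map $\mathrm{id}-\nabla f_\sigma$ is nonexpansive, so $\|e_{k+1}\|\le\delta_k+\ell/4$. At termination this is \eqref{eq:res}.

Let $\hat u$ minimize $P$, and put $\rho=\|c-\hat u\|+H\ell$. Since $\prox_{\varphi_c}$ is $(1+1/H)^{-1}$-Lipschitz,
\[
\|p_{k+1}-\hat u\|\le\frac{\|p_k-\hat u\|+\ell/4}{1+1/H}.
\]
By induction, $\|p_k-\hat u\|\le\rho$ and $\delta_k\le2\rho$ for all $k$.

Let $\Gamma_k=P(p_k)-P(\hat u)$, which is finite for $k\ge1$, and suppose that $\delta_k>\ell$. Convexity gives
\begin{equation}\label{eq:g1}
\Gamma_{k+1}\le\|e_{k+1}\|\,\rho\le\tfrac54\delta_k\rho .
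\end{equation}
The optimality condition also gives $\varphi_c(p_{k+1})+\langle g_k,p_{k+1}-p_k\rangle\le\varphi_c(p_k)-\delta_k^2$. Together with the smoothness of $f_\sigma$, this yields for $k\ge1$
\begin{equation}\label{eq:g2}
\Gamma_k-\Gamma_{k+1}\ge\tfrac12\delta_k^2-\tfrac14\ell\delta_k\ge\tfrac14\delta_k^2 .
\end{equation}
Hence the algorithm stops at some finite index $k^*$.

Suppose that $k^*\ge2$. Then $\Gamma_1\le\frac52\rho^2$ by \eqref{eq:g1}, and $\Gamma_{k^*-1}\ge\ell^2/4$ by \eqref{eq:g2}. For $1\le k\le k^*-2$, the same inequalities give $\Gamma_k/\Gamma_{k+1}\ge1+\delta_k/(5\rho)$, and so $\delta_k\le10\rho\ln(\Gamma_k/\Gamma_{k+1})$. Summing, and bounding $\delta_0$ and $\delta_{k^*-1}$ by $2\rho$, we obtain
\[
\sum_{k<k^*}\delta_k\le4\rho+10\rho\ln(10\rho^2/\ell^2).
\]
This bound clearly holds for $k^*\le1$ as well.

Put $\nu=\rho/(H\ell)\ge1$. The number of queries is at most
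\[
1+\frac2\ell\sum_{k<k^*}\delta_k\le CH\nu\ln(2H\nu)\le CH\nu^2\ln(2H).
\]
Finally, $P$ is $H^{-1}$-strongly convex, so \eqref{eq:res} gives $\|u-\hat u\|\le\frac54H\ell$. Thus $\nu\le\frac94+\|u-c\|/(H\ell)$, and the bound on the number of epochs follows.
\end{proof}

\subsection{Accelerated method: strongly convex case}
The next algorithm halves the expected optimality gap of problem \eqref{eq:core}. Its momentum step uses a fresh unbiased subgradient, which keeps the errors of Algorithm 1 from accumulating in the momentum.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 3}\\
Given $u_0\in\operatorname{dom}\varphi$ and $\varepsilon>0$, set $v_0=u_0$, $T=\lceil K/\sqrt H\rceil$, $\ell=\sqrt{\varepsilon/(41TH)}$, and $\sigma$ as in \eqref{eq:sigma}.\\
For $t=0,\dots,15T-1$ do:
\begin{enumerate}
\item Set $c_t=u_t+(v_t-u_t)/(T+t+1)$.
\item Let $(u_{t+1},\varphi')$ be the output of Algorithm 2 for $c=c_t$.
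\item Draw a new $\xi$ uniformly from $[-\sigma/2,\sigma/2]^N$ and set
\[
v_{t+1}=v_t-TH\big(\nabla f_0(u_{t+1})+\varphi'+B^T\nabla h(Bu_{t+1}+\xi)\big).
\]
\end{enumerate}
Return $u_{15T}$.}}
\end{center}

\begin{lemma}\label{lem:outer}
Let Assumption \ref{ass:2} hold and $2\le H\le\min\{K^{2/3},\sqrt{N/d}\}$. Suppose that all answers satisfy \eqref{eq:acc}; apart from this, they may depend on the past in any way. If $\E[\Phi(u_0)]-\Phi^*\le\varepsilon$, then
\[
\E[\Phi(u_{15T})]-\Phi^*\le\varepsilon/2,
\]
and the expected number of epochs is at most $C_1T\ln(2H)$, for a universal constant $C_1$.
\end{lemma}
\begin{proof}
Let $u^*$ minimize $\Phi$. Put $\alpha=TH$, $W_t=(T+t)\alpha$ and
\[
V_t=W_t\big(\Phi_\sigma(u_t)-\Phi_\sigma(u^*)\big)+\tfrac12\|v_t-u^*\|^2 .
\]
Then $W_{t+1}c_t=W_tu_t+\alpha v_t$, $\alpha^2\le HW_{t+1}$ and $W_0\ge K^2$. Write $r_t=\|u_{t+1}-c_t\|$ and $s=\nabla f_\sigma(u_{t+1})+\varphi'\in\partial\Phi_\sigma(u_{t+1})$. By convexity, the first term of $V_t$ increases in iteration $t$ by at most
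\[
\langle s,\,W_t(u_{t+1}-u_t)+\alpha(u_{t+1}-u^*)\rangle=W_{t+1}\langle s,u_{t+1}-c_t\rangle+\alpha\langle s,v_t-u^*\rangle .
\]
Given everything before the draw of $\xi$, the vector in parentheses in Step 3 has mean $s$. By Lemma \ref{lem:cube}, its variance is at most $d\sigma^2/6\le\ell^2/6$. So the second term of $V_t$ increases in conditional expectation by at most
\[
-\alpha\langle s,v_t-u^*\rangle+\tfrac12HW_{t+1}\big(\|s\|^2+\ell^2/6\big).
\]
With $e=s+(u_{t+1}-c_t)/H$ we have the identity
\[
\langle s,u_{t+1}-c_t\rangle=\frac H2\big(\|e\|^2-\|s\|^2\big)-\frac{r_t^2}{2H}.
\]
By \eqref{eq:res}, $\|e\|^2+\ell^2/6\le2\ell^2$. Adding the two increments and using $W_0\le W_{t+1}\le16W_0$, we get
\begin{equation}\label{eq:V}
\E V_{t+1}+\frac{W_0}{2H}\E r_t^2\le\E V_t+16W_0H\ell^2 .
\end{equation}

Let $b=H^2\ell^2/24$, which is the bias in \eqref{eq:bias}. Strong convexity gives $\frac12\|u_0-u^*\|^2\le K^2(\Phi(u_0)-\Phi^*)$. Hence
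\[
\E V_0\le W_0(2\varepsilon+b),\qquad V_{15T}\ge16W_0\big(\Phi(u_{15T})-\Phi^*-b\big).
\]
From $H\le K^{2/3}$ we get $H\le T$, and so $17b\le TH\ell^2$. We sum \eqref{eq:V} over $t$ and divide by $W_0$:
\[
16\big(\E[\Phi(u_{15T})]-\Phi^*\big)+\frac1{2H}\sum_t\E r_t^2\le2\varepsilon+241TH\ell^2\le8\varepsilon .
\]
This proves the first claim. It also gives $\sum_t\E r_t^2/(H\ell)^2\le16\varepsilon/(H\ell^2)=656\,T$, and the second claim follows from Lemma \ref{lem:inner}.
\end{proof}

\begin{theorem}\label{th:core}
Let Assumption \ref{ass:2} hold, let $u^*$ solve \eqref{eq:core}, and let a point within a known distance $R_0$ of $u^*$ be given. Let $\theta,\eta\in(0,1/2)$ and $1\le\bar H\le\min\{K^{2/3},\sqrt{N/d}\}$. Then we can compute a point $u$ such that $\|u-u^*\|\le\theta R_0$ with probability at least $1-\eta$, using
\begin{equation}\label{eq:cost}
\tO\Big(\frac{NdK}{\sqrt{\bar H}}+NK\sqrt{\bar H}\Big)\ \text{operations}\qquad\text{and}\qquad\tO\big(K\sqrt{\bar H}\big)\ \text{oracle calls}.
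\end{equation}
Here $\tO$ hides a fixed power of $\ln(NK/(\theta\eta))$.
\end{theorem}
\begin{proof}
We may assume $C_1\ge1$. Set
\[
M=\Big\lceil\log_2\frac3\eta\Big\rceil,\qquad S=\Big\lceil\log_2\frac{3MK^2}{\eta\theta^2}\Big\rceil,\qquad\delta=\frac{\eta}{12C_1MSK\ln(4N)},\qquad\Lambda=\ln\frac{2N}\delta .
\]
If $c_0\Lambda^{-3/2}\bar H<2$, then $\bar H=\tO(1)$. In this case \eqref{eq:cost} is attained by the accelerated proximal gradient method, which needs $\cO(K\ln(K/\theta))$ iterations \cite{Nes13}. Otherwise, let $H$ be the largest power of two not exceeding $c_0\Lambda^{-3/2}\bar H$. Then \eqref{eq:H} and the condition on $H$ in Lemma \ref{lem:outer} hold.

An \emph{attempt} starts with one exact proximal gradient step from the given point. By F.4, the gap is then at most $\varepsilon_0=R_0^2/2$. Next it runs Algorithm 3 with $\varepsilon=2^{-j}\varepsilon_0$ for $j=0,\dots,S-1$, each time from the previous output. The attempt is abandoned if it asks for more than $\mathcal E=2C_1ST\ln(2H)$ epochs. We make up to $M$ independent attempts and return the output of the first completed one, or the given point if there is none.

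Every iteration of Algorithm 3 uses at least one epoch, and its Step 3 costs $\cO(Nd)$ operations. So the total cost is $\cO(M\mathcal E(\Lambda^4Nd+HN))$ operations and $\cO(M\mathcal EH)$ oracle calls. This is \eqref{eq:cost}.

To bound the error probability, consider \emph{ideal} attempts, in which every answer that violates \eqref{eq:acc} is replaced by the true gradient. Real and ideal attempts coincide unless one of at most $M\mathcal E$ epochs fails. Since $T\le2K$, this has probability at most $M\mathcal E\delta\le\eta/3$.

Lemma \ref{lem:outer} applies to an ideal attempt run without the limit on epochs. It uses at most $\mathcal E/2$ epochs in expectation, so it exceeds the limit with probability at most $1/2$. All $M$ ideal attempts are therefore abandoned with probability at most $\eta/3$. Moreover, the output of such an attempt satisfies
\[
\E\|u-u^*\|^2\le2K^2\,2^{-S}\varepsilon_0\le\frac{\eta\theta^2R_0^2}{3M}.
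\]
By Markov's inequality, the probability that one of the $M$ outputs is farther than $\theta R_0$ from $u^*$ is at most $\eta/3$.
\end{proof}

\subsection{Accelerated method: convex case}\label{sec:convex}
We now return to the original objective.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:1} hold, let $R>0$ satisfy $\dist(x_0,X^*)\le R$, and define $K$ by \eqref{eq:K}. Let $\eta\in(0,1/2)$ and $1\le\bar H\le\min\{K^{2/3},\sqrt{N/d}\}$. Then we can compute $x$ such that
\[
\Prob\big[F(x)-F^*\le\epsilon\big]\ge1-\eta
\]
within the cost \eqref{eq:cost}, where $\tO$ hides a fixed power of $\ln(NK/\eta)$. In particular, if an oracle call costs $\tO(N)$ operations, the total number of operations is
\begin{equation}\label{eq:total}
\tO\Big(mn\Big[K^{2/3}+\Big(\frac dN\Big)^{1/4}K+\frac K{\sqrt d}\Big]\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu=\epsilon/(2R^2)$, $\psi_\mu=\psi+\frac\mu2\|\cdot-x_0\|^2$ and $\hat F(x)=f(x)+\psi_\mu(x)+g_\gamma(Ax)$. Let $\hat x$ minimize $\hat F$. Using A.1, and comparing with the point of $X^*$ nearest to $x_0$, we get
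\begin{equation}\label{eq:reg}
F^*-\frac\epsilon4+\frac\mu2\|\hat x-x_0\|^2\le\hat F(\hat x)\le F^*+\frac\epsilon4 .
\end{equation}
In particular, $\|\hat x-x_0\|\le\sqrt2R$.

It suffices to find $\tilde x$ with $\|\tilde x-\hat x\|\le R/K$. Indeed, by F.4, one proximal gradient step for $\hat F$ from $\tilde x$ gives a point $x$ with $\hat F(x)-\hat F(\hat x)\le LR^2/(2K^2)\le\epsilon/2$. Then A.1 and \eqref{eq:reg} give $F(x)\le\hat F(x)+\epsilon/4\le F^*+\epsilon$.

To find $\tilde x$, we apply Theorem \ref{th:core} with $2K$ in place of $K$ and with $\theta=1/(3K^3)$. Note that $\mu/(2L)\ge(2K)^{-2}$.

\smallskip
\emph{Case $m\ge n$.} The function $\hat F/(2L)$ has the form \eqref{eq:core}, with
\[
B=\frac A{\|A\|},\qquad f_0=\frac f{2L},\qquad\varphi=\frac{\psi_\mu}{2L},\qquad h(y)=\frac{g_\gamma(\|A\|y)}{2L}.
\]
Assumption \ref{ass:2} holds. Starting from $x_0$ with $R_0=\sqrt2R$, we obtain $\tilde x$ with $\|\tilde x-\hat x\|\le\sqrt2\theta R\le R/K$.

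\smallskip
\emph{Case $m<n$.} Here $f=0$ and $L=\|A\|^2/\gamma$. The Fenchel dual problem is to minimize $g_\gamma^*(u)+\psi_\mu^*(-A^Tu)$ over $u\in\R^m$. The function $g_\gamma^*$ is $\gamma$-strongly convex, and its proximal mapping is obtained from that of $g_\gamma$ by Moreau's identity. The map $\nabla\psi_\mu^*(y)=\prox_{\psi/\mu}(x_0+y/\mu)$ is $\mu^{-1}$-Lipschitz. After multiplication by $\lambda=\mu/(2\|A\|^2)$, the dual has the form \eqref{eq:core}, with
\[
B=-\frac{A^T}{\|A\|},\qquad f_0=0,\qquad\varphi=\lambda g_\gamma^*,\qquad h(y)=\lambda\psi_\mu^*(\|A\|y).
\]
Since $\lambda\gamma=\mu/(2L)$, Assumption \ref{ass:2} holds. The primal and dual solutions satisfy $u^*=\nabla g_\gamma(A\hat x)$ and $\hat x=\nabla\psi_\mu^*(-A^Tu^*)$. So we may start from $\nabla g_\gamma(Ax_0)$ with $R_0=\sqrt2\|A\|R/\gamma$. For the output $u$, we set $\tilde x=\nabla\psi_\mu^*(-A^Tu)$. Then
\[
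\|\tilde x-\hat x\|\le\frac{\|A\|}\mu\,\theta R_0=\frac{\sqrt2\,\theta RL}\mu\le2\sqrt2\,\theta K^2R\le\frac RK .
\]

Finally, take $\bar H=\min\{K^{2/3},\sqrt{N/d},d\}$. Then $NK\sqrt{\bar H}\le NdK/\sqrt{\bar H}$, and \eqref{eq:total} follows.
\end{proof}

For least squares with a wide matrix, the vectors $b_i$ are the scaled columns of $A$, so the lazily updated coordinates are those of the long variable $x$. The method then makes $\tO(K\sqrt{\bar H})\le\tO(n^{1/4}K)$ proximal steps, whereas the Forward-Backward bound of \cite{CN24} allows for order $nK$.

\subsection{Restarted method: $q$-growth case}
Under a growth condition we restart with a decreasing radius. For Nesterov's smoothing we also decrease $\gamma$, as is done for full gradient methods in \cite{RA20,XYLY16}.

\begin{assumption}\label{ass:3}
We know $q\ge1$, $\kappa>0$ and $\epsilon_0\ge F(x_0)-F^*$ such that
\[
F(x)-F^*\ge\frac\kappa q\dist(x,X^*)^q\qquad\text{whenever }F(x)-F^*\le\epsilon_0 .
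\]
\end{assumption}

\begin{theorem}\label{th:growth}
Let Assumption \ref{ass:3} hold, let $0<\epsilon<\epsilon_0$ and $\eta\in(0,1/2)$, and put $S=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. For $1\le j\le S$, suppose that Assumption \ref{ass:1} holds for the accuracy $\epsilon_j=2^{-j}\epsilon_0$ with parameter $\gamma_j$, and that an oracle call costs $\tO(N)$ operations. Define
\[
R_j=\Big(\frac{2q\epsilon_j}\kappa\Big)^{1/q},\qquad K_q=1+\max_{1\le j\le S}R_j\sqrt{\frac{L_f+\|A\|^2/\gamma_j}{\epsilon_j}} .
\]
Then, with probability at least $1-\eta$, we obtain $x$ with $F(x)-F^*\le\epsilon$ in $S\cdot\tO(K_q^{2/3}+\beta K_q)$ passes. Here $\beta$ is as in \eqref{eq:main}, and $\tO$ hides a fixed power of $\ln(NK_qS/\eta)$.
\end{theorem}
\begin{proof}
Suppose that $F(x_{j-1})-F^*\le\epsilon_{j-1}$. Then $\dist(x_{j-1},X^*)\le R_j$ by Assumption \ref{ass:3}. We apply Theorem \ref{th:main} from $x_{j-1}$, with radius $R_j$, accuracy $\epsilon_j$ and failure probability $\eta/S$, and call the output $x_j$. The value of \eqref{eq:K} for this run is at most $K_q$. Induction on $j$ and a union bound complete the proof.
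\end{proof}

For $f=0$ and fixed $q$, the two examples of Section \ref{sec:smooth} give the remaining entries of Table \ref{tab}.

\smallskip
\noindent(i) For least squares with $q=2$ we have $K_2=1+2\|A\|/\sqrt\kappa$. The dependence on $\epsilon$ is then only logarithmic.

\smallskip
\noindent(ii) For Nesterov's smoothing we have $K_q=\cO\big(1+\sqrt D\,\|A\|\,\kappa^{-1/q}\epsilon^{-(q-1)/q}\big)$. This exponent of $\epsilon$ is the one known for restarted full gradient methods \cite{RA20,XYLY16}. Our contribution is the reduction from $K_q$ to $K_q^{2/3}+\beta K_q$ passes.

\section{Conclusions}
We have shown that coordinate access to a rectangular matrix reduces the cost of composite convex minimization even when no term is separable. Compared with accelerated gradient methods, and with the worst-case bounds of \cite{CN24} for wide least squares and tall max-type problems, we save a factor $\min\{K^{1/3},(N/d)^{1/4},\sqrt d\}$, up to logarithms. The result is theoretical: the logarithmic factors are large, and we report no numerical experiments. We do not know whether the exponents $2/3$ and $1/4$ are optimal, or whether $\|A\|$ can be replaced by an average singular value.

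\appendix
\section{Proof of Lemma \ref{lem:cube}}
Let $Z$ be a standard Gaussian vector in $\R^N$, and let $\Theta$ be the standard normal distribution function. The vector with coordinates $\sigma(\Theta(Z_i)-\frac12)$ has the law of $\xi$, and it is a $\sigma/\sqrt{2\pi}$-Lipschitz function of $Z$. Write $X=V(\xi)-\E V(\xi)$. By F.1, every unit vector $e\in\R^d$ satisfies
\[
\E\langle e,X\rangle^2\le\frac{\sigma^2}{2\pi},\qquad\Prob[\langle e,X\rangle\ge t]\le e^{-\pi t^2/\sigma^2}.
\]
Summing the first bound over an orthonormal basis gives the first claim. The unit sphere of $\R^d$ has a $\frac12$-net with at most $5^d$ points, and $\|X\|\le2\max_e\langle e,X\rangle$, where $e$ ranges over the net. A union bound gives the second claim. \qed

\begin{thebibliography}{99}\small
\bibitem{AB22} A. Aberdam, A. Beck. An accelerated coordinate gradient descent algorithm for non-separable composite optimization. \emph{J. Optim. Theory Appl.}, 2022.
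\bibitem{AFKT21} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{BB16} P. Balamurugan, F. Bach. Stochastic variance reduction methods for saddle-point problems. \emph{NeurIPS}, 2016.
\bibitem{BT09} A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
\bibitem{BNPS17} J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.}, 2017.
\bibitem{BLM13} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BLSS20} J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.
\bibitem{Ball20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
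\bibitem{Resque23} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}, 2023.
\bibitem{CJJS24} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem{CJST19} Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem{CN24} F. Chorobura, I. Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.
\bibitem{DS25} M. Derezi\'nski, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{DLY21} S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. \emph{STOC}, 2021.
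\bibitem{DBW12} J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 2012.
\bibitem{GS93} R. M. Gray, T. G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem{HKR20} F. Hanzely, D. Kovalev, P. Richt\'arik. Variance reduced coordinate descent with acceleration: new method with a surprising application to finite-sum problems. arXiv:2002.04670, 2020.
\bibitem{KV05} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 2005.
\bibitem{LSW15} Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem{MS13} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 2013.
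\bibitem{Nem92} A. Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity}, 1992.
\bibitem{Nes05} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 2005.
\bibitem{Nes13} Yu. Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 2013.
\bibitem{NS17} Yu. Nesterov, S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM J. Optim.}, 2017.
\bibitem{OX21} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 2021.
\bibitem{RA20} V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 2020.
\bibitem{XYLY16} Y. Xu, Y. Yan, Q. Lin, T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. \emph{NeurIPS}, 2016.
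\bibitem{ZX17} Y. Zhang, L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. \emph{J. Mach. Learn. Res.}, 2017.
\end{thebibliography}

\end{document}
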